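\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newcommand{\Ex}{\mathbf E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cG}{\mathcal G}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\title{Sieve Rank Estimation with a Mismeasured Outcome:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short, self-contained proofs of the identification theorem and the
convergence rate of Breunig and Martin for regression with nonclassical error in
the outcome. Both follow from writing the loss of a candidate function as a
weighted probability of misordering a pair. On the segment between two
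candidates, this loss is at most the sum of the losses at the endpoints. That
inequality yields consistency and the rate in one step. No Hoeffding
decomposition, bracketing bound or general consistency theorem is needed, and
the Lipschitz condition on the distribution of the regression function can be
dropped. The rate holds with a smaller measure of ill-posedness than the
original one.
\end{abstract}

\section{Introduction}

When the error in a reported outcome depends on its true value, mean regression
is biased, but the ordering of conditional means may survive. \citet{BM},
henceforth BM, exploit this in the model
\begin{equation}\label{model}
Y^*=g(X)+U,
\end{equation}
where a measurement $Y$ is observed in place of $Y^*$. Their Theorem 2.1
identifies $g$ up to increasing transformations. Their Theorem 3.2 bounds the
$L^2$ error of a rank estimator on a $K$-dimensional sieve by
\[
O_p\big(\max\{\tau_K\sqrt{K/n},\,K^{-\alpha/d_z}\}\big),
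\]
where $\tau_K$ measures ill-posedness. We reprove both theorems. The main
simplification concerns the second.

BM split the sample criterion by a Hoeffding decomposition. They bound the
linear part by bracketing and the degenerate part by VC-subgraph theory, each
with its own maximal inequality. Because their curvature condition is local, they
also need a separate consistency proof, which rests on a general lemma of
\citet{CP}.

Our proof uses the following observation instead. If two functions order a pair
of observations correctly, so does every convex combination of them. The whole
segment from the sieve approximation of $g$ to the estimator therefore has small
loss. It starts in the region where the curvature condition applies, and that
condition prevents it from leaving. The only stochastic input is one uniform
bound on the undecomposed criterion. We prove this bound in full by counting sign
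patterns and elementary chaining.

Some of BM's printed conditions have to be read in the form in which their proofs
use them, and we point out each instance. Moreover, their $\tau_K$, taken
literally, is infinite on linear sieves. We prove the rate for a smaller
quantity, which is finite whenever the curvature is nondegenerate on the sieve.

\paragraph{Literature}
Rank estimation of generalized regression models originates with \citet{Han},
and the criterion used here is that of \citet{CS}. The closest work in method is
\citet{CLV}. Their Example 1 contains the analogue of our loss formula for binary
outcomes. Their Section 3 bounds a ranking criterion without decomposing it,
using the pairing device of \citet{Hoeffding}; BM apply that device to the
degenerate part. The remaining ingredients of our uniform bound are also
classical: Schl\"afli's recursion for hyperplane arrangements (see
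\citealp{Cover}) and the chaining and random sampling arguments of
\citet{Dudley67,Dudley78}.

Localizing along a segment is a standard technique for convex criteria, see
\citet{HP} and \citet{vdG}. It is also known that interpolating two scores gives
a ranking between theirs, see for instance \citet[Section 3.3]{PDV}. Our
contribution is to note that the second fact makes the first technique available
for the rank criterion, which is not concave. By comparison, \citet{Fan} obtain
consistency in increasing dimension by assuming compactness and a well-separated
maximum.

Section \ref{sec:ident} treats identification and Section \ref{sec:est} the
convergence rate. Section \ref{sec:concl} concludes. The proofs are in Appendix
\ref{app}.

\section{Model Setup and Identification}\label{sec:ident}

In model \eqref{model}, write $X=(Z,W)$, $g_w=g(\cdot,w)$ and
$h(Y^*,W)=\Ex[Y|Y^*,W]$. Fix $w$. Probabilities and supports in this section are
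conditional on $W=w$, and the expectations that appear are taken to be finite.

\begin{ass}[Exclusion Restriction]\label{a1}
$\Ex[Y|Y^*,Z,W]=h(Y^*,W)$.
\end{ass}

\begin{ass}[Monotonicity]\label{a2}
The function $h(\cdot,w)$ is nondecreasing.
\end{ass}

\begin{ass}[Conditional Exogeneity]\label{a3}
$Z$ and $U$ are independent given $W$.
\end{ass}

These are the first three assumptions of BM. For nonincreasing $h$, replace $Y$
by $-Y$.

\begin{ass}\label{a4}
If $s<t$ lie in $g_w(\operatorname{supp}Z)$, then $h(s+U,w)<h(t+U,w)$ with
positive probability.
\end{ass}

This is Assumption 4(ii) of BM in the form their proof requires.\footnote{BM ask
for the strict inequality at one point $u$ of the support of $U$. That suffices
if $h(\cdot,w)$ is continuous. It also suffices if the range of $g_w$ is an
interval: apply it to $s',t'$ with $s<s'<t'<t$, and the inequality for $s,t$
holds on a neighborhood of $u$.} Given Assumption \ref{a2}, it is equivalent to
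strict monotonicity of
\[
H(t,w)=\Ex[h(t+U,w)\,|\,W=w]
\]
on the range of $g_w$. It therefore holds whenever the conclusion of their theorem
does. We do not use their continuity and density conditions 4(i) and 4(iii).

Let $\psi(x)=\mathbf 1\{x>0\}+\frac12\mathbf 1\{x=0\}$. For independent copies
$(Y_1,Z_1)$ and $(Y_2,Z_2)$, the population criterion is
\[
\cQ(\phi)=\Ex\big[Y_1\,\psi(\phi(Z_1)-\phi(Z_2))\big].
\]
BM give ties weight zero, which is the same criterion whenever $\phi(Z)$ has no
atoms. Ties must be either split or excluded, since otherwise a constant beats
$g_w$ when $Y$ is negative. Put $m(z)=\Ex[Y|Z=z,W=w]$.

\begin{theo}\label{thm:ident}
Under Assumptions \ref{a1}--\ref{a3}, we have $m(z)=H(g_w(z),w)$ and, for every
measurable $\phi$,
\begin{equation}\label{loss}
L(\phi):=\cQ(g_w)-\cQ(\phi)
=\Ex\big[(m(Z_1)-m(Z_2))_+\,\psi(\phi(Z_2)-\phi(Z_1))\big].
\end{equation}
Hence $g_w$ maximizes $\cQ$. If Assumption \ref{a4} also holds, then $H(\cdot,w)$
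is strictly increasing on the range of $g_w$, and $g_w$ is identified up to
strictly increasing transformations. If in addition $g_w(Z)$ has no atoms, these
transformations of $g_w$ are the only maximizers, up to null sets.
\end{theo}

\section{Estimation and Asymptotic Properties}\label{sec:est}

As in BM's rate theorem, the controls $W$ are omitted from now on. We write
$\|\cdot\|$ for the norm of $L^2(Z)$ and $d_z$ for the dimension of $Z$. Constants
hidden by $\lesssim$ depend on neither $n$ nor $K$.

\subsection{The Sieve Rank Estimator}

Let $K=K(n)\to\infty$, and let $\cG_K$ be a convex subset of
$\{p_0+\gamma'p^K:\gamma\in\mathbb R^K\}$, where $p_0$ and the components of $p^K$
are known functions in $L^2(Z)$. This covers the linear sieve of BM, with or
without normalizations that fix coefficients or function values. The estimator
$\widehat g$ is any maximizer over $\cG_K$ of
\begin{equation}\label{crit}
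\cQ_n(\phi)=\frac1{n(n-1)}\sum_{i\ne j}Y_i\,\psi(\phi(Z_i)-\phi(Z_j)).
\end{equation}
If $\phi(Z)$ has no atoms for any $\phi\in\cG_K$, ties in \eqref{crit} may be given
weight zero, as in BM, and the proofs below are unchanged.

\subsection{Convergence Rate}

Abbreviate $a_n=\sqrt{K/n}$ and $b_K=K^{-\alpha/d_z}$, where $\alpha>0$. The
curvature of the loss at $g$ is
\[
Q(u)=\frac{\partial^2}{\partial t^2}L(g+tu)\Big|_{t=0}.
\]
It is nonnegative because $g$ minimizes $L$. BM define $Q$ with the opposite sign
but use it as a nonnegative quantity.

\begin{ass}\label{a5}
(i) The $(Y_i,Z_i)$, $i\le n$, are i.i.d.\ with $\Ex Y^2<\infty$.
(ii) Some $\Pi_Kg\in\cG_K$ satisfies $\|\Pi_Kg-g\|\lesssim b_K$.
(iii) On the span of $\cG_K-g$, the functional $Q$ is a quadratic form with
$Q(u)\lesssim\|u\|^2$.
(iv) For fixed $\delta>0$ and $\eta\in(0,1)$,
\[
|L(\phi)-Q(\phi-g)|\le\eta\,Q(\phi-g)
\quad\text{for all }\phi\in\cG_K\text{ with }\|\phi-g\|<\delta .
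\]
\end{ass}

Part (iii) is BM's standing assumption that $Q$ is bilinear and continuous. The
other parts correspond to their Assumption 6(i)--(iv). BM state the moment
condition for $g(Z)$ and $U$ but apply it to $Y$, and their proof, like ours, uses
one $\eta$ for all $\phi$ and $K$. We need neither their separability Assumption 5
nor their Lipschitz condition 6(v).

The next lemma takes the place of a consistency proof.

\begin{lem}\label{lem:segment}
Under Assumptions \ref{a1}--\ref{a3}, for all $\phi_0,\phi_1$ and $t\in[0,1]$,
\[
L((1-t)\phi_0+t\phi_1)\le L(\phi_0)+L(\phi_1).
\]
\end{lem}

For $r\ge0$, define the measure of ill-posedness beyond distance $r$ by
\[
\tau_K(r)=\sup\Big\{\frac{\|\phi-\Pi_Kg\|}{Q(\phi-\Pi_Kg)}:\
\phi\in\cG_K,\ \|\phi-\Pi_Kg\|>r\Big\},\qquad \sup\emptyset=0 .
\]
This is nonincreasing in $r$, and BM's measure is its largest value $\tau_K(0)$.
Let $r_n=a_nb_K/(a_n+b_K^2)$, so that $0<r_n\le b_K$.

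\begin{theo}\label{thm:rate}
Under Assumptions \ref{a1}--\ref{a3} and \ref{a5}, for all $n\ge2$,
\begin{equation}\label{risk}
\Ex\min\{\|\widehat g-g\|,\delta\}
\lesssim b_K+\tau_K(b_K)\big(a_n+Q(\Pi_Kg-g)\big)
\lesssim b_K+\tau_K(r_n)\,a_n .
\end{equation}
Consequently, let $\tau_K$ be BM's measure, or any other sequence with
$\tau_K\ge\tau_K(r_n)$. If $\tau_K\sqrt{K/n}\to0$, then
\begin{equation}\label{rate}
\|\widehat g-g\|
=O_p\Big(\max\Big\{\tau_K\sqrt{\frac Kn},\ K^{-\alpha/d_z}\Big\}\Big).
\end{equation}
\end{theo}

\begin{rem}[The Measure of Ill-Posedness]
Suppose $\cG_K$ is an affine space, and let $\lambda_K$ be the minimum of
$Q(u)/\|u\|^2$ over its directions. Then $\tau_K(r)=1/(\lambda_Kr)$. Thus
$\tau_K(0)$ is infinite, whereas both bounds in \eqref{risk} are finite as soon
as $\lambda_K>0$. For such sieves the bounds are at best of order $(K/n)^{1/4}$.
Putting $\sqrt Q$ in the denominator of $\tau_K$ would make \eqref{rate} a
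different and stronger assertion, which neither BM nor we prove.
\end{rem}

\begin{rem}[Stability]\label{rem:stab}
BM's proofs also use the relation
\begin{equation}\label{stab}
\tau_K\,Q(\Pi_Kg-g)\lesssim\|\Pi_Kg-g\|,
\end{equation}
a stability condition in the sense of \citet{BCK} that is not among their
assumptions. Theorem \ref{thm:rate} does not require it. If it is granted, the
first bound in \eqref{risk} gives \eqref{rate} already for
$\tau_K\ge\tau_K(b_K)$. In places BM use $\tau_K$ as a constant satisfying
$\|\phi-g\|\le\tau_KQ(\phi-g)$ on the sieve near $g$. With \eqref{stab}, our proof
gives \eqref{rate} under that reading too.
\end{rem}

Convexity, which holds for BM's sieve, cannot be omitted.

\begin{example}[A Nonconvex Sieve]
Let $Z$ be standard normal in $\mathbb R^2$, let $g$ and $f$ be its two coordinate
functions, and let $Y=Y^*=g(Z)$. For constants $t$ and $c$, a Gaussian computation
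gives
\[
L(g+tf+c)=\frac{1-(1+t^2)^{-1/2}}{2\sqrt\pi},\qquad
Q(tf+c)=\frac{t^2}{2\sqrt\pi}.
\]
Take $\cG_K=\{g+b_Kf,\ g+1\}$ and $\Pi_Kg=g+b_Kf$. Assumptions
\ref{a1}--\ref{a5} hold with $\delta=1$ and $\eta=3/4$. Since $\tau_K(0)$ is
finite, $\tau_K(0)a_n\to0$ if $K$ grows slowly enough. Yet $g+1$ maximizes $\cQ_n$
in every sample, and its error is one.
\end{example}

\section{Conclusion}\label{sec:concl}

The loss formula \eqref{loss} gives identification directly and implies the
segment inequality of Lemma \ref{lem:segment}. That inequality turns a local
curvature condition into an error bound for the global maximizer. The convergence
rate then requires only a single uniform bound on the rank criterion.

\appendix
\section{Proofs and Technical Results}\label{app}

\begin{proof}[\textsc{Proof of Theorem \ref{thm:ident}}]
Assumptions \ref{a1} and \ref{a3} give
\[
m(z)=\Ex[h(g_w(z)+U,w)\,|\,Z=z,W=w]=H(g_w(z),w),
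\]
and $H(\cdot,w)$ is nondecreasing by Assumption \ref{a2}. Write $m_i=m(Z_i)$ and
$D=\phi(Z_1)-\phi(Z_2)$. Since $\psi(D)+\psi(-D)=1$,
\[
m_1\psi(D)+m_2\psi(-D)
=\max\{m_1,m_2\}-(m_1-m_2)_+\psi(-D)-(m_2-m_1)_+\psi(D).
\]
Taking expectations and using symmetry,
\[
\cQ(\phi)=\tfrac12\Ex\max\{m_1,m_2\}-\Ex[(m_1-m_2)_+\psi(-D)].
\]
The last term vanishes for $\phi=g_w$, because $m_1>m_2$ forces
$g_w(Z_1)>g_w(Z_2)$. This proves \eqref{loss}.

Under Assumption \ref{a4}, for $s<t$ in the range of $g_w$, the difference
$H(t,w)-H(s,w)$ is the mean of a nonnegative variable that is not almost surely
zero, so it is positive. Hence every $g_w$ compatible with the assumptions is a
strictly increasing transformation of the observable function $m$. This is the
identification claim.

Finally, let $g_w(Z)$ have no atoms and let $L(\phi)=0$. By \eqref{loss}, $\phi$
and $g_w$ almost surely order $Z_1,Z_2$ in the same strict way. Integrating out
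$Z_2$ gives $F_{\phi(Z)}(\phi(Z_1))=F_{g_w(Z)}(g_w(Z_1))$ almost surely, where
$F_V$ is the distribution function of $V$. Each distribution function is strictly
increasing on a set that carries its law, so the last claim follows.
\end{proof}

\begin{proof}[\textsc{Proof of Lemma \ref{lem:segment}}]
As $\psi$ is monotone and nonnegative, $\psi((1-t)x+ty)\le\psi(x)+\psi(y)$.
Insert this in \eqref{loss}.
\end{proof}

\begin{proof}[\textsc{Proof of Theorem \ref{thm:rate}}]
Put $\pi=\Pi_Kg$, $q=Q(\pi-g)$ and $\Delta=\sup_{\cG_K}|\cQ_n-\cQ|$. We may assume
$\tau_K(b_K)<\infty$. We claim that in every sample
\begin{equation}\label{determ}
\min\{\|\widehat g-g\|,\delta\}\le
R:=\|\pi-g\|+b_K+\tau_K(b_K)\,\frac{10q+4\Delta}{1-\eta}.
\end{equation}
This is trivial if $\|\pi-g\|\ge\delta$, so suppose $\|\pi-g\|<\delta$. Then
$L(\pi)\le2q$ by Assumption \ref{a5}(iv). Also
$L(\widehat g)\le L(\pi)+2\Delta$, since $\cQ_n(\widehat g)\ge\cQ_n(\pi)$. By Lemma
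\ref{lem:segment}, every $\phi$ on the segment from $\pi$ to $\widehat g$ has
$L(\phi)\le4q+2\Delta$. If such a $\phi$ satisfies $\|\phi-g\|<\delta$, Assumption
\ref{a5}(iv) gives
\begin{equation}\label{weak}
Q(\phi-g)\le\frac{4q+2\Delta}{1-\eta}.
\end{equation}
We have $Q(\phi-\pi)\le2Q(\phi-g)+2q$ by the parallelogram law, and
$\|\phi-\pi\|\le b_K+\tau_K(b_K)Q(\phi-\pi)$ by definition. Thus, on the segment,
\[
\|\phi-g\|<\delta\quad\Longrightarrow\quad\|\phi-g\|\le R .
\]
If $\|\widehat g-g\|<\delta$, take $\phi=\widehat g$. Otherwise $\|\phi-g\|$ takes
every value between $\|\pi-g\|$ and $\delta$ along the segment, so $\delta\le R$.
This proves \eqref{determ}. Lemma \ref{lem:unif} below gives
$\Ex\Delta\lesssim a_n$, and the first bound in \eqref{risk} follows. (For the last
reading in Remark \ref{rem:stab}, \eqref{weak} allows
$R=\|\pi-g\|+\tau_K(4q+2\Delta)/(1-\eta)$ instead.)

For the second bound, shrink $\phi-\pi$ by the factor $r_n/b_K$. This stays within
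the sieve and multiplies the ratio defining $\tau_K(\cdot)$ by $b_K/r_n$. Hence
\[
\tau_K(r_n)\,a_n\ge\frac{b_K}{r_n}\,\tau_K(b_K)\,a_n=\tau_K(b_K)(a_n+b_K^2),
\]
while $q\lesssim b_K^2$ by Assumption \ref{a5}(ii) and (iii).

Finally, $\rho_n=\max\{\tau_Ka_n,b_K\}\to0$. For any fixed $M$ we eventually have
$M\rho_n<\delta$, and then $\PP(\|\widehat g-g\|>M\rho_n)\lesssim1/M$ by
\eqref{risk} and Markov's inequality.
\end{proof}

\begin{lem}\label{lem:unif}
Under Assumption \ref{a5}(i), there is a universal constant $C$ such that
\[
\Ex\sup_{\gamma\in\mathbb R^K}\big|(\cQ_n-\cQ)(p_0+\gamma'p^K)\big|
\le C\sqrt{K\,\Ex Y^2/n}.
\]
\end{lem}

\begin{proof}[\textsc{Proof of Lemma \ref{lem:unif}}]
We use only that $\psi$ takes values in $[0,1]$ and depends on the sign of its
argument alone.

\emph{Pairing.} Let $N=\lfloor n/2\rfloor$ and $\phi_\gamma=p_0+\gamma'p^K$. The
functions $\ell_i(\gamma)=\phi_\gamma(Z_i)-\phi_\gamma(Z_{N+i})$ are affine in
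$\gamma$. The criterion $\cQ_n(\phi_\gamma)$ is the average, over all permutations
of the sample, of the i.i.d.\ mean $N^{-1}\sum_{i\le N}Y_i\psi(\ell_i(\gamma))$.
Move this average outside the supremum. Then replace $\cQ$ by the same mean over an
independent sample, using Jensen's inequality. The resulting differences are
symmetric, so they may be multiplied by independent uniform signs $\sigma_i$. The
expectation in the lemma is therefore at most
\[
\frac2N\,\Ex\sup_\gamma\Big|\sum_{i\le N}\sigma_iY_i\,\psi(\ell_i(\gamma))\Big|.
\]
Condition on the data and note that $\Ex(\sum_{i\le N}Y_i^2)^{1/2}\le(N\Ex
Y^2)^{1/2}$. It suffices to show, for every unit vector $y\in\mathbb R^N$, that
\begin{equation}\label{width}
\Ex\max_{v\in T}|\sigma'v|\lesssim\sqrt K,\qquad
T=\big\{(y_i\psi(\ell_i(\gamma)))_{i\le N}:\gamma\in\mathbb R^K\big\}.
\end{equation}

\emph{Counting.} Let $S(j,K)$ be the largest number of sign vectors in
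$\{-,0,+\}^j$ produced by $j$ affine functions on $\mathbb R^K$. The regions on
which the first $j-1$ signs are constant are convex. A nonconstant $j$th function
splits such a region only if its zero hyperplane meets the region, and then into at
most three parts. Hence $S(j,K)\le S(j-1,K)+2S(j-1,K-1)$, with
$S(0,K)=S(j,0)=1$. By induction,
\[
S(j,K)\le s^{-K}(1+2s)^j\le s^{-K}e^{2sj}\qquad(0<s\le1).
\]
Let $A\subset T$ have pairwise Euclidean distances greater than
$\varepsilon\in(0,1]$. Draw $j=\lceil2\varepsilon^{-2}\log|A|\rceil$ coordinates
independently, choosing $i$ with probability $y_i^2$. Since
$|v_i-\widetilde v_i|\le|y_i|$ for $v,\widetilde v\in T$, each draw distinguishes a
given pair in $A$ with probability at least $\varepsilon^2$. As
$\binom{|A|}2e^{-j\varepsilon^2}<1$, some choice of $j$ coordinates distinguishes
all pairs, and so $|A|\le S(j,K)$. Taking $s=\varepsilon^2/8$ gives
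$\log|A|\le K\log(8/\varepsilon^2)+\frac12\log|A|+\frac14$, that is,
\begin{equation}\label{pack}
\log|A|\le2K\log(8/\varepsilon^2)+\tfrac12 .
\end{equation}

\emph{Chaining.} Let $T_k$ be a maximal subset of the finite set $T$ with pairwise
distances greater than $2^{-k}$. Then $T_0$ is a single point of norm at most one,
and $T_k=T$ for large $k$. Link each point of $T_k$ to a nearest point of $T_{k-1}$.
This gives at most $|T_k|$ links of length at most $2^{1-k}$, and every $v\in T$ is
the point of $T_0$ plus one link from each level. For $J$ vectors $u$ of length at
most $\rho$, the bound $\Ex e^{\lambda\sigma'u}\le e^{\lambda^2\rho^2/2}$ and
Jensen's inequality give $\Ex\max_u|\sigma'u|\le\rho\sqrt{2\log(2J)}$. With
\eqref{pack},
\[
\Ex\max_{v\in T}|\sigma'v|
\le1+\sum_{k\ge1}2^{1-k}\sqrt{2\log(2|T_k|)}
\lesssim\sqrt K\sum_{k\ge1}2^{-k}\sqrt k\lesssim\sqrt K,
\]
which is \eqref{width}.
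\end{proof}

\begin{thebibliography}{99}

\bibitem[Blundell et~al.(2007)]{BCK}
R.~Blundell, X.~Chen, and D.~Kristensen. Semi-nonparametric IV estimation of
shape-invariant Engel curves. \emph{Econometrica}, 75:1613--1669, 2007.

\bibitem[Breunig and Martin(2020)]{BM}
C.~Breunig and S.~Martin. Nonclassical measurement error in the outcome variable.
arXiv:2009.12665, 2020. Numbering follows the version dated June 1, 2021.

\bibitem[Cavanagh and Sherman(1998)]{CS}
C.~Cavanagh and R.~P. Sherman. Rank estimators for monotonic index models.
\emph{Journal of Econometrics}, 84:351--381, 1998.

\bibitem[Chen and Pouzo(2012)]{CP}
X.~Chen and D.~Pouzo. Estimation of nonparametric conditional moment models with
possibly nonsmooth generalized residuals. \emph{Econometrica}, 80:277--321, 2012.

\bibitem[Cl\'emen\c{c}on et~al.(2008)]{CLV}
S.~Cl\'emen\c{c}on, G.~Lugosi, and N.~Vayatis. Ranking and empirical minimization
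of U-statistics. \emph{The Annals of Statistics}, 36:844--874, 2008. Numbering
follows arXiv:math/0603123.

\bibitem[Cover(1965)]{Cover}
T.~M. Cover. Geometrical and statistical properties of systems of linear
inequalities with applications in pattern recognition. \emph{IEEE Transactions on
Electronic Computers}, EC-14:326--334, 1965.

\bibitem[Dudley(1967)]{Dudley67}
R.~M. Dudley. The sizes of compact subsets of Hilbert space and continuity of
Gaussian processes. \emph{Journal of Functional Analysis}, 1:290--330, 1967.

\bibitem[Dudley(1978)]{Dudley78}
R.~M. Dudley. Central limit theorems for empirical measures. \emph{The Annals of
Probability}, 6:899--929, 1978.

\bibitem[Fan et~al.(2020)]{Fan}
Y.~Fan, F.~Han, W.~Li, and X.-H. Zhou. On rank estimators in increasing dimensions.
\emph{Journal of Econometrics}, 214:379--412, 2020.

\bibitem[Han(1987)]{Han}
A.~K. Han. Non-parametric analysis of a generalized regression model: the maximum
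rank correlation estimator. \emph{Journal of Econometrics}, 35:303--316, 1987.

\bibitem[Hjort and Pollard(1993)]{HP}
N.~L. Hjort and D.~Pollard. Asymptotics for minimisers of convex processes.
Statistical Research Report, University of Oslo, 1993.

\bibitem[Hoeffding(1963)]{Hoeffding}
W.~Hoeffding. Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem[Pi\'erard et~al.(2026)]{PDV}
S.~Pi\'erard, A.~Deli\`ege, and M.~Van Droogenbroeck. The optimal ranking tradeoffs
between two ranking scores in two-class classification. arXiv:2610.23294, 2026.

\bibitem[van~de Geer(2002)]{vdG}
S.~van~de Geer. M-estimation using penalties or sieves. \emph{Journal of
Statistical Planning and Inference}, 108:55--69, 2002.

\end{thebibliography}
\end{document}
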